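# On the Exact Amount of Shape Sensitivity of the State That a Bounded Shape Hessian Requires

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Dirichlet problem for Poisson's equation with a source in $H^{-1}$. Suppose that the $L^2$ or the gradient tracking functional has a locally bounded shape Hessian on all $C^{2,1}$ domains, for every smooth desired state. We determine how irregularly the state can then depend on the domain, in the $H^1$ norm. In the plane, the transported state must vary by $o(t^{1/2})$ under a deformation of size $t$, and no better rate is forced. In dimension three and higher, no modulus of continuity is forced. In particular, there is a source for which both functionals have such a Hessian, while the state is neither Hölder continuous nor shape differentiable in $H^1$ at any domain. For $k\ge2$ continuous derivatives along smooth families of smooth domains in $\mathbb R^d$, the sharp order of regularity of the state is $\max\{0,k-(d+1)/2\}$.

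**Keywords** Shape optimization · Shape Hessian · Material derivative · Oscillatory integrals

**Mathematics Subject Classification** 49Q12 · 49Q10 · 35J25 · 42B20

## 1 Introduction

Newton methods and stability criteria in shape optimization rest on second derivatives of the cost. Classically, these are obtained by differentiating the state; see Simon [1] and the monographs [2,3]. Several techniques avoid this step, among them saddle point formulations [4], averaged adjoints at first order [5], and convex duality [6]. Second derivatives at non-smooth domains are studied in [7,8]. These works give sufficient conditions for differentiability of the cost. They leave open how much regularity of the state is necessary.

The question is raised most directly by the re-arrangement method. Let $y^t$ be the state on a domain deformed by an amount $t$, transported to the reference domain. Ito, Kunisch and Peichl [9] obtain the first derivative of the cost from the condition $\|y^t-y\|=o(t^{1/2})$ in the state space. They also give an example in which the state has no shape derivative in $H^1$. Laurain, Lopes and Nakasato [10] point out that, in such situations, a material derivative of some kind is usually still available.

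Kasumba and Kunisch [11] obtain the shape Hessian from the same Hölder condition in $H^2$, imposed on the state and the adjoint. Their theorem assumes a source in $H^1$, for which the state is differentiable anyway. An extension to the rough sources of [9] is asserted in [11, Remark 4.4], but it does not hold as stated; see Remark 4.2 below.

In this paper, we find the exact limit for two tracking functionals, independently of the method of computation. We require a locally bounded Hessian on all $C^{2,1}$ domains, for all smooth desired states, and we measure the state in $H^1$.

- In the plane, the condition $\|y^t-y\|_{H^1}=o(t^{1/2})$ of [9] is *necessary*, and the state is shape differentiable at almost every translate of a domain (Theorem 3.1). The rate cannot be improved by any prescribed factor tending to zero (Theorem 4.1).
- In dimension $d\ge3$, a single source can violate any prescribed modulus of continuity at *every* domain, and have a shape differentiable state at *none* (Theorem 4.1).
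- For $k$ derivatives along smooth families, the cost can be smoother than the state by $(d+1)/2$ derivatives, when $k\geq(d+1)/2$, and never by more (Theorems 3.1 and 5.1).

To our knowledge, neither such a necessary condition nor such an example was known. The necessary condition is proved by averaging over the radii of balls, an idea familiar from Beck's discrepancy bounds [12]. The example is a lacunary series of spherical waves whose fronts become more curved than any given boundary, so that they cancel on it. For gradient tracking in dimension $d\ge3$, the individual terms of the Hessian remain unbounded, and a second cancellation is needed.

Section 2 fixes the setting. The necessary conditions are proved in Sect. 3 and the example is constructed in Sect. 4. Higher derivatives are treated in Sect. 5.

## 2 Setting, Notation and Definitions

Let $\mathscr D\subset\mathbb R^d$, $d\ge2$, be bounded and open. A *domain* is a connected open set $\Omega\Subset\mathscr D$ with boundary $\Gamma$ of class $C^{2,1}$ and outer normal $\mathbf n$. For $f\in H^{-1}(\mathscr D)$, the state $y\in H_0^1(\Omega)$ solves $-\Delta y=f$. We consider
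$$J(\Omega)=\frac12\int_\Omega|y-y_d|^2,\qquad K(\Omega)=\frac12\int_\Omega|\nabla(y-y_d)|^2 .$$
The desired state $y_d$ is always smooth, that is, the restriction to $\mathscr D$ of a function in $C_c^\infty(\mathbb R^d)$.

We write $f=-\Delta u$ in $\mathscr D$, with $u\in H^1(\mathbb R^d)$. Then $y=u-\mathscr Hu$, where $\mathscr H$ denotes harmonic extension from $\Gamma$ to $\Omega$. Dependence on $u$ is indicated by a subscript when needed. With $E_u(\Omega)=\frac12\int_\Omega|\nabla y|^2$, orthogonality gives
$$K_u=E_{u-y_d}-E_{y_d}+\frac12\int_\Omega|\nabla y_d|^2. \tag{1}$$

Let $\mathscr O_M$ be the class of domains with $\operatorname{dist}(\Omega,\partial\mathscr D)\ge1/M$ which, in each ball of radius $1/M$ centered on $\Gamma$, coincide after a rigid motion with the subgraph of a function of $C^{2,1}$ norm at most $M$. Every domain belongs to some $\mathscr O_M$.

### 2.1 Derivatives of the Cost and of the State

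Let $\mathscr T$ be the space of vector fields on $\mathbb R^d$ with finite $C^{2,1}$ norm. For $\mathbf V\in\mathscr T$ and small $t$, put $T_t=\mathrm{id}+t\mathbf V$ and $\Omega_t=\Omega_t(\mathbf V)=T_t(\Omega)$. Let $y_t$ be the state on $\Omega_t$, and let $y^t=y_t\circ T_t$. As in [11], we set
$$dF(\Omega)\mathbf V=\lim_{t\downarrow0}\frac{F(\Omega_t(\mathbf V))-F(\Omega)}t,\qquad d^2F(\Omega)(\mathbf V,\mathbf W)=\lim_{t\downarrow0}\frac{dF(\Omega_t(\mathbf W))\mathbf V-dF(\Omega)\mathbf V}t .$$

**Definition 2.1** A functional $F$ has a *locally bounded shape Hessian* if these limits exist at every domain, are linear and bilinear, respectively, and
$$[F]_M:=\sup\big(|F(\Omega)|+|dF(\Omega)\mathbf V|+|d^2F(\Omega)(\mathbf V,\mathbf W)|\big)<\infty$$
for every $M$. The supremum is over $\Omega\in\mathscr O_M$ and $\mathbf V,\mathbf W$ in the unit ball of $\mathscr T$.

**Definition 2.2** A *smooth family* consists of domains $\Omega_\tau=S_\tau(\Omega)$, where $\Omega$ is of class $C^\infty$, the parameter $\tau$ ranges over a closed Euclidean ball $\mathscr B$, and the diffeomorphisms $S_\tau$ of $\mathbb R^d$ are smooth in $(\tau,x)$. We call $F$ *of class $C^k$* if $\tau\mapsto F(\Omega_\tau)$ is $C^k$ for every smooth family.

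**Definition 2.3** The state has a *shape derivative in $H^1$* at $\Omega$, in the direction $\mathbf V$, if $(y_t-y)/t$ converges as $t\downarrow0$, in the sense of distributions on $\Omega$, to some $y'\in H^1(\Omega)$.

For a given order $k\ge2$, we put
$$s=\max\Big\{0,\,k-\frac{d+1}2\Big\},\qquad m=\lfloor s\rfloor+1,\qquad \delta_t^my=\sum_{l=0}^m(-1)^{m-l}\binom ml y^{lt}. \tag{2}$$
Note that $m-s\ge\frac12$. For $k=2$ we have $\delta_t^my=y^t-y$, with $s=\frac12$ if $d=2$ and $s=0$ if $d\ge3$.

### 2.2 Boundary Operators and Smooth Data

We denote the norm of $H^\sigma(\Gamma)$ by $\|\cdot\|_\sigma$ and the Dirichlet-to-Neumann map by $\Lambda=\partial_{\mathbf n}\mathscr H$. All pairings are bilinear, also for complex functions. We use the following standard facts [13,14], whose constants are uniform on $\mathscr O_M$.

The operator $\Lambda$ is symmetric and maps $H^\sigma(\Gamma)$ to $H^{\sigma-1}(\Gamma)$ for $\frac12\le\sigma\le\frac32$. The operator $\mathscr H$ maps $L^2(\Gamma)$ injectively to $L^2(\Omega)$. Schauder estimates hold in $C^{0,1/2}(\bar\Omega)$ and $C^{2,1/2}(\bar\Omega)$. The Poisson kernel is at most $C\operatorname{dist}(x,\Gamma)|x-x'|^{-d}$, so
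$$|\Lambda B(x)|\le C\int_\Gamma|x-x'|^{-d}|B(x')|\,d\Gamma(x')\qquad\text{for }x\in\Gamma\setminus\operatorname{supp}B. \tag{3}$$

For $\mu\in C^{1,1}$, the function $\mathscr H(\mu A)-\mu\mathscr HA$ vanishes on $\Gamma$, and its Laplacian is bounded in $L^2$ by $C\|\mu\|_{C^{1,1}}\|A\|_{1/2}$. Hence the commutator $[\Lambda,\mu]$ is bounded on $H^{1/2}(\Gamma)$. Duality and interpolation give
$$\|[\Lambda,\mu]A\|_0\le C\|\mu\|_{C^{1,1}}\|A\|_0. \tag{4}$$

For harmonic $h_1,h_2$ and a Lipschitz field $X$, the divergence of
$$(X\cdot\nabla h_1)\nabla h_2+(X\cdot\nabla h_2)\nabla h_1-(\nabla h_1\cdot\nabla h_2)X$$
is bounded by $C|DX||\nabla h_1||\nabla h_2|$. This is Rellich's identity. Taking first $X=\mu\mathbf n$ on $\Gamma$, and then $X$ tangent to $\Gamma$, we obtain for $A,B\in H^1(\Gamma)$
$$\Big|\int_\Gamma\mu\,(\Lambda A\,\Lambda B-\nabla_\Gamma A\cdot\nabla_\Gamma B)\Big|\le C\|\mu\|_{C^{0,1}}\|A\|_{1/2}\|B\|_{1/2}, \tag{5}$$
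$$\Big|\int_\Gamma(X\cdot\nabla_\Gamma A)\Lambda B+(X\cdot\nabla_\Gamma B)\Lambda A\Big|\le C\|X\|_{C^{0,1}}\|A\|_{1/2}\|B\|_{1/2}. \tag{6}$$

Now let $u$ be smooth, and let $p\in H_0^1(\Omega)$ solve $-\Delta p=y-y_d$. Put
$$g=\partial_{\mathbf n}y=\partial_{\mathbf n}u-\Lambda u,\qquad g^*=\partial_{\mathbf n}p,\qquad v=\mathbf V\cdot\mathbf n,\qquad w=\mathbf W\cdot\mathbf n .$$
The transported state and adjoint are smooth in $t$ with values in $C^{2,1/2}(\bar\Omega)$, so the classical calculus applies [2,3]. It gives
$$dF(\Omega)\mathbf V=\int_\Gamma Gv,\qquad d^2F(\Omega)(\mathbf V,\mathbf W)=\int_\Gamma G'v+\operatorname{div}(G\mathbf V)w,$$
with $G=\nabla y\cdot\nabla p+\frac12y_d^2$ for $J$ and $G=\frac12|\nabla y|^2$ for $E$. The prime is the shape derivative in the direction $\mathbf W$. Thus $y'=-\mathscr H(wg)$, while $-\Delta p'=y'$ and $p'|_\Gamma=-wg^*$.

We use Green's formula and the identity $\Delta=\partial_{\mathbf{nn}}+\kappa\partial_{\mathbf n}+\Delta_\Gamma$ on $\Gamma$, where $\kappa=\operatorname{div}_\Gamma\mathbf n$. They yield
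$$\begin{aligned}d^2J(\Omega)(\mathbf V,\mathbf W)={}&\int_\Omega\mathscr H(vg)\mathscr H(wg)-\int_\Gamma g\,[w\Lambda(vg^*)+v\Lambda(wg^*)]-\int_\Gamma vw\,g^*f\\&+\int_\Gamma\Big(\beta gg^*+vw\,g\,y_d+\tfrac12w\operatorname{div}(y_d^2\mathbf V)\Big),\end{aligned} \tag{7}$$
$$d^2E(\Omega)(\mathbf V,\mathbf W)=-\int_\Gamma vg\,\Lambda(wg)-\int_\Gamma vw\,gf+\frac12\int_\Gamma\beta g^2. \tag{8}$$
Here $\beta=w\operatorname{div}\mathbf V-\operatorname{div}_\Gamma(w(\mathbf V-v\mathbf n))-2\kappa vw$ is bounded. In particular, $[J]_M$ and $[K]_M$ are finite for smooth $u$.

## 3 Regularity of the State Forced by the Cost

In this section, we show that derivatives of the cost along families of balls control the source, and through it the state.

### 3.1 Preliminary Results

**Lemma 3.1** *Fix $\Omega$ and $\mathbf V$. For $0\le\sigma\le m$ and small $t>0$,*
$$\|\delta_t^my\|_{H^1(\Omega)}\le Ct^\sigma\|u\|_{H^{1+\sigma}(\mathbb R^d)}.$$
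*If $\sigma<m$ and $u\in H^{1+\sigma}_{\rm loc}(\mathscr D)$, then the left-hand side is $o(t^\sigma)$.*

*Proof* We have $y^t=R_t(u\circ T_t)$, where $R_t:H^1(\Omega)\to H_0^1(\Omega)$ is the projection associated with the transported Dirichlet form. It depends smoothly on $t$ in the operator norm. Moreover, $\|\partial_t^l(u\circ T_t)\|_{H^1}\le C\|u\|_{H^{1+l}}$ for $0\le l\le m$. This proves the estimate for $\sigma=0$ and $\sigma=m$, and interpolation gives the other cases. For the last assertion, cut off $u$ outside a neighborhood of $\bar\Omega$ and approximate it in $H^{1+\sigma}$ by smooth functions. □

**Lemma 3.2** *Let $u$ be continuous near $\Gamma$ and differentiable at almost every point of $\Gamma$. Assume that $|u(x')-u(x)|\le L(x)|x'-x|$ for $x\in\Gamma$ and $x'$ near $\Gamma$, with $L\in L^2(\Gamma)$. Put $g=\partial_{\mathbf n}u-\Lambda u$. Then $(y_t-y)/t\to-\mathscr H(vg)$ in the sense of distributions. Hence the shape derivative in $H^1$ exists if and only if $vg\in H^{1/2}(\Gamma)$.*

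*Proof* The bound on difference quotients gives $u|_\Gamma\in H^1(\Gamma)$, so $g\in L^2(\Gamma)$. Fix $\varphi\in C_c^\infty(\Omega)$. By Green's formula on $\Omega_t$,
$$\int\varphi\,(u-y_t)=\int_\Gamma(u\circ T_t)\,\pi_t ,$$
where $\pi_t\in C(\Gamma)$ is independent of $u$ and smooth in $t$. By dominated convergence, the derivative at $t=0$ is $\int_\Gamma(\mathbf V\cdot\nabla u)\pi_0+u\dot\pi_0$.

For smooth $u$, this equals $\int\varphi\,\mathscr H(vg)$. Both expressions are continuous in the pair $(u|_\Gamma,\partial_{\mathbf n}u)\in H^1(\Gamma)\times L^2(\Gamma)$. Pairs coming from smooth functions are dense, so the two expressions agree in general. □

**Lemma 3.3** *For $B(x,r)\Subset\mathscr D$, let $\ell(x,r)$ be the integral of the state of this ball. If $\partial_r^l\ell\in L^2_{\rm loc}$ for $1\le l\le k$, then $u\in H^\gamma_{\rm loc}(\mathscr D)$ with $\gamma=k-(d-1)/2$.*

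*Proof* Let $\sigma_r$ be the normalized surface measure of $\partial B(0,r)$. The mean value property gives
$$\ell=\int_{B(x,r)}u-|B(0,r)|\,\sigma_r*u,\qquad \partial_r\ell=-|B(0,r)|\,\partial_r(\sigma_r*u).$$
Put $\nu_r=\partial_r^k\sigma_r$. It follows that $\nu_r*u$ is locally square integrable in $(x,r)$.

By the asymptotics of Bessel functions [15, Chap. VIII], for $|\eta|\ge1$ we have
$$\hat\nu_r(\eta)=e^{ir|\eta|}a_r(\eta)+e^{-ir|\eta|}\overline{a_r(\eta)},$$
where $a_r$ is an elliptic symbol of order $\gamma$, smooth in $r>0$.

Let $B(x_*,7r_0)\Subset\mathscr D$, and choose $0\le\vartheta\in C_c^\infty(r_0,2r_0)$ with $\vartheta\ne0$. Define
$$Pu=\int\vartheta(r)\,\nu_r*(\nu_r*u)\,dr .$$
For large $\eta$, its symbol is $2\int\vartheta|a_r|^2dr$ plus two terms containing $e^{\pm2ir|\eta|}$. Integration by parts in $r$ shows that these two terms decrease rapidly, together with all their derivatives. Thus $P$ is an elliptic pseudodifferential operator of order $2\gamma$.

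On $B(x_*,r_0)$, the distribution $Pu$ is unchanged if the inner factor $\nu_r*u$ is cut off outside $B(x_*,5r_0)$. Convolution with $\nu_r$ maps $L^2$ to $H^{-\gamma}$, uniformly in $r\in[r_0,2r_0]$. Hence $Pu\in H^{-\gamma}$ near $x_*$, and elliptic regularity gives $u\in H^\gamma$ near $x_*$. □

### 3.2 Necessary Conditions

**Theorem 3.1** *Let $f\in H^{-1}(\mathscr D)$ and $k\ge2$. Consider either $J$ with the two desired states $0$ and $1$, or $K$ with the two desired states $0$ and $|x|^2$. Assume that both functionals are of class $C^k$, or that $k=2$ and both have a locally bounded shape Hessian. Then $f\in H^{s-1}_{\rm loc}(\mathscr D)$ and, for every domain $\Omega$ and every $\mathbf V\in\mathscr T$,*
$$\|\delta_t^my\|_{H^1(\Omega)}=o(t^s).$$
*In particular, $\|y^t-y\|_{H^1(\Omega)}=o(t^{1/2})$ if $d=k=2$. In that case, at almost every translate $\Omega+z\Subset\mathscr D$, the state has a shape derivative in $H^1$ in all directions.*

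*Proof* On a ball $B=B(x,r)$, the difference of the two functionals is $-\ell+\frac12|B|$ for $J$, and $2d\,\ell+2\int_B|x'|^2dx'$ for $K$. Under the $C^k$ hypothesis, Lemma 3.3 applies at once.

Under the other hypothesis, take $\mathbf V(x')=x'-x$ on $\mathscr D$. Then $dF(B)\mathbf V=r\partial_rF$ and $d^2F(B)(\mathbf V,\mathbf V)=(r\partial_r)^2F$. These derivatives are two-sided by linearity, and they are locally bounded in $(x,r)$. So Lemma 3.3 applies again.

In both cases $u\in H^{1+s}_{\rm loc}(\mathscr D)$, and Lemma 3.1 gives the rate.

Now let $d=k=2$. After a cutoff, $u\in H^{3/2}(\mathbb R^2)\subset W^{1,4}(\mathbb R^2)$, so $u$ is differentiable almost everywhere. Morrey's inequality gives the pointwise bound of Lemma 3.2 with $L=C(\mathcal M|\nabla u|^3)^{1/3}\in L^4(\mathbb R^2)$, where $\mathcal M$ is the maximal operator. By Fubini's theorem, that lemma applies on $\Gamma+z$ for almost every $z$.

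Furthermore, $\iint_{\Gamma\times\Gamma}|e^{i\eta\cdot(x-x')}-1|^2|x-x'|^{-2}\le C|\eta|$. Plancherel's theorem therefore gives
$$\int_{\mathbb R^2}\|\nabla u(\cdot+z)\|_{H^{1/2}(\Gamma)}^2\,dz\le C\|u\|_{H^{3/2}(\mathbb R^2)}^2 .$$
For almost every $z$, the trace of $u$ thus lies in $H^{3/2}(\Gamma+z)$ and $g\in H^{1/2}(\Gamma+z)$. Lemma 3.2 completes the proof. □

## 4 Shape Hessian with a State of Minimal Regularity

In this section, we construct a source for which Theorem 3.1 is sharp. Fix a real $\chi_0\in C_c^\infty(\{\frac14<|x|<1\})$ with $\chi_0=1$ for $\frac12\le|x|\le\frac34$. For $z\in\mathscr D$, $0<r\le\frac12$ and $\lambda\ge2$, put
$$\Phi(x)=\tfrac12|x-z|^2,\qquad U=-\lambda^{-3-s}\chi_0\Big(\frac{x-z}r\Big)\cos\lambda\Phi,\qquad \zeta=\Delta U. \tag{9}$$

We write $X\lesssim Y$, or $X=\mathcal O(Y)$, if $|X|\le Cr^{-N}Y$. Here and below, $N$ depends only on $d$ and $k$. The constants $C,c>0$ may also depend on the fixed geometric data and on $y_d$, but not on $z,r,\lambda$. With this notation,
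$$\zeta=\lambda^{-1-s}Z_1,\qquad Z=Z_1+iZ_2=\chi e^{i\lambda\Phi},\qquad \chi=|x-z|^2\chi_0\Big(\frac{x-z}r\Big)+\mathcal O(\lambda^{-1}),$$
where $Z_1,Z_2$ are real. The amplitude $\chi$ is supported in $r/4<|x-z|<r$, and all its derivatives that occur below are $\mathcal O(1)$.

### 4.1 Preliminary Results

In this subsection, $k=2$, $\Omega\in\mathscr O_M$, and $\mathbf V,\mathbf W$ have norm at most one. The constants depend on $\Omega$ only through $M$.

Suppose that $\Gamma$ meets $B(z,r)$; otherwise Lemmas 4.1–4.3 are trivial. Take a point of $\Gamma$ nearest to $z$ as origin, and write $\Gamma$ nearby as a graph $(\xi,h(\xi))$ over its tangent plane. Then $z=(0,z_d)$ with $|z_d|<r$, and $\Phi|_\Gamma$ becomes
$$\phi(\xi)=\tfrac12|\xi|^2+\tfrac12(h(\xi)-z_d)^2 .$$
We have $D^2\phi=I+\nabla h\otimes\nabla h+(h-z_d)D^2h$. Hence there is $r_M>0$ such that, for $r\le r_M$ and on $|\xi|\le8r_M$,
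$$\nabla\phi(0)=0,\qquad \tfrac12I\le D^2\phi\le2I,\qquad\|\phi\|_{C^{2,1}}\le C. \tag{10}$$
In particular, $|\nabla_\Gamma\Phi|$ is comparable to $|\xi|$. We assume $r\le r_M$ in this subsection.

**Lemma 4.1** *If $\mu$ is Lipschitz on $\Gamma$ and supported in $B(z,r)$, then*
$$\Big|\int_\Gamma\mu e^{i\lambda\Phi}\Big|\le C\lambda^{s-1}\|\mu\|_{C^{0,1}}.$$

*Proof* For $d=2$, this is van der Corput's lemma [15, Chap. VIII]. For $d\ge3$, absorb the surface element into $\mu$ and use polar coordinates $\xi=\rho\xi'$. By (10), the function
$$\frac{\partial_\rho\phi}\rho=\int_0^1D^2\phi(t\rho\xi')(\xi',\xi')\,dt$$
is Lipschitz in $\rho$ and at least $\frac12$. Thus $\mu\rho^{d-2}/\partial_\rho\phi$ is bounded and Lipschitz in $\rho$. One integration by parts in $\rho$ gives the factor $\lambda^{-1}$. □

The next lemma gains a full power of $\lambda$ over the obvious bound. It is essential that neither factor is conjugated.

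**Lemma 4.2** *Let $d\ge3$, and let $\mu_1,\mu_2$ be Lipschitz on $\Gamma$ and supported in $B(z,r)$. Then*
$$\Big|\int_\Gamma\mu_1e^{i\lambda\Phi}\,\Lambda(\mu_2e^{i\lambda\Phi})\Big|\le C\|\mu_1\|_{C^{0,1}}\|\mu_2\|_{C^{0,1}}.$$

*Proof* Normalize both norms to one, and put $\rho_l=2^l\lambda^{-1/2}$. Choose a partition of unity $\vartheta_l$ with $|\nabla\vartheta_l|\le C/\rho_l$, supported in $|\xi|\le2\rho_0$ for $l=0$ and in $\rho_l/2\le|\xi|\le2\rho_l$ for $l\ge1$. Set
$$A_l=\vartheta_l\mu_1e^{i\lambda\Phi},\qquad B_l=\vartheta_l\mu_2e^{i\lambda\Phi}.$$
Only indices with $l=0$ or $\rho_l\le2r$ occur, so all $\rho_l\le1$. Since $\rho_l^{-1}\le\lambda\rho_l$,
$$\|A_l\|_0\le C\rho_l^{(d-1)/2},\qquad\|A_l\|_1\le C\lambda\rho_l^{(d+1)/2},\qquad\|A_l\|_{1/2}^2\le C\lambda\rho_l^d,$$
and likewise for $B_l$. We claim that
$$\Big|\int_\Gamma A_l\Lambda B_{l'}\Big|\le C\rho^{d-2},\qquad\rho=\min(\rho_l,\rho_{l'}). \tag{11}$$

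If $|l-l'|\ge3$, the supports are at distance at least $\frac14\max(\rho_l,\rho_{l'})$, and (11) follows from (3).

If $|l-l'|\le2$ and one index is zero, the $H^{1/2}$ bounds give $C\lambda\rho_0^d=C\rho_0^{d-2}$.

In the remaining case, take a tangent field $X$ that equals $\nabla_\Gamma\Phi/|\nabla_\Gamma\Phi|^2$ on both supports and satisfies $|X|\le C\rho^{-1}$ and $\|X\|_{C^{0,1}}\le C\rho^{-2}$. Then
$$\|X\cdot\nabla_\Gamma A_l-i\lambda A_l\|_0\le C\rho^{-2}\rho^{(d-1)/2},$$
and likewise for $B_{l'}$. By (6) and the symmetry of $\Lambda$,
$$2\lambda\Big|\int_\Gamma A_l\Lambda B_{l'}\Big|\le C\rho^{-2}\lambda\rho^d+C\rho^{-2}\rho^{(d-1)/2}\lambda\rho^{(d+1)/2}\le C\lambda\rho^{d-2}.$$
This proves (11). Since $d\ge3$ and the $\rho_l$ form a geometric sequence, the sum of (11) over all pairs is bounded. □

**Lemma 4.3** *We have $d^2E_\zeta(\Omega)(\mathbf V,\mathbf W)=\mathcal O(1)$.*

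*Proof* Put $a=\zeta|_\Gamma$, $b=\partial_{\mathbf n}\zeta$, $g=b-\Lambda a$ and $f=-\Delta\zeta$. Interpolation gives
$$\|a\|_{1/2}\lesssim\lambda^{-1/2-s},\qquad\|g\|_0\lesssim\lambda^{-s},\qquad\|g\|_{1/2}\lesssim\lambda^{1/2-s},\qquad\|f\|_0\lesssim\lambda^{1-s}.$$
For $d=2$ we have $s=\frac12$, and every term in (8) is $\mathcal O(1)$.

Let $d\ge3$, so that $s=0$, and put $\mu=vw$. By (4), symmetry and (5),
$$\begin{aligned}\int_\Gamma vg\,\Lambda(wg)&=\int_\Gamma\mu g\,\Lambda b-\int_\Gamma\Lambda(\mu g)\,\Lambda a+\mathcal O(1)\\&=\int_\Gamma\mu g\,(\Lambda b+\Delta_\Gamma a)+\mathcal O(1).\end{aligned}$$
Since $f=-\partial_{\mathbf{nn}}\zeta-\kappa b-\Delta_\Gamma a$, formula (8) becomes
$$d^2E_\zeta=\int_\Gamma\mu g\,(\partial_{\mathbf{nn}}\zeta-\Lambda b)+\mathcal O(1).$$

Let $\theta=\partial_{\mathbf n}\Phi\in C^{1,1}(\Gamma)$. Then $b=-\theta Z_2+b_1$, and hence
$$g=-\theta Z_2-\lambda^{-1}\Lambda Z_1+b_1,\qquad\|b_1\|_0\lesssim\lambda^{-1},\quad\|b_1\|_1\lesssim1. \tag{12}$$
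By (4), we also have $\partial_{\mathbf{nn}}\zeta-\Lambda b=-\lambda\theta^2Z_1+\theta\Lambda Z_2$, up to an error $\mathcal O(1)$ in $L^2(\Gamma)$. Multiplying out, we obtain
$$d^2E_\zeta=\operatorname{Re}\int_\Gamma\mu\theta^2Z\Lambda Z+\frac\lambda2\operatorname{Im}\int_\Gamma\mu\theta^3Z^2-\frac1{2\lambda}\operatorname{Im}\int_\Gamma\mu\theta(\Lambda Z)^2+\mathcal O(1).$$
All leading terms pairing $Z$ with $\bar Z$ have cancelled. By (5),
$$\int_\Gamma\mu\theta(\Lambda Z)^2=\int_\Gamma\mu\theta\,\nabla_\Gamma Z\cdot\nabla_\Gamma Z+\mathcal O(\lambda)=-\lambda^2\int_\Gamma\mu\theta|\nabla_\Gamma\Phi|^2Z^2+\mathcal O(\lambda).$$
Consequently,
$$d^2E_\zeta=\operatorname{Re}\int_\Gamma\mu\theta^2Z\Lambda Z+\frac\lambda2\operatorname{Im}\int_\Gamma\mu\theta|\nabla\Phi|^2Z^2+\mathcal O(1).$$
The first term is $\mathcal O(1)$ by Lemma 4.2. So is the second, by Lemma 4.1 at frequency $2\lambda$. □

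**Lemma 4.4** *For $F\in\{J,K\}$, uniformly in $\psi\in C_c^\infty(\mathbb R^d)$ and $0<\varepsilon\le1$,*
$$[F_{\psi+\varepsilon\zeta}-F_\psi]_M\lesssim\varepsilon\,(1+\|\psi\|_{C^3}).$$

*Proof* For smooth $u$, set
$$\|u\|_*=\|u\|_{C^1}+\sup\Big\{\Big|\int_\Gamma\mu\,\Delta u\Big|:\ \Omega\in\mathscr O_M,\ \|\mu\|_{C^{0,1}(\Gamma)}\le1\Big\}.$$
Then $\|\psi\|_*\le C\|\psi\|_{C^2}$, and $\|\zeta\|_*\lesssim1$ by Lemma 4.1. Elliptic estimates give
$$\|g\|_0+\|y\|_{C^{0,1/2}}\le C\|u\|_{C^1},\qquad\|g^*\|_{C^1(\Gamma)}\le C(\|u\|_{C^1}+\|y_d\|_{C^1}).$$
By these bounds and (7), the quantities $J$, $dJ$ and $d^2J$ are quadratic forms in $(u,y_d)$ bounded by $C(\|u\|_*+\|y_d\|_{C^1})^2$. Polarization proves the claim for $J$.

By (1), it remains to treat $E$, with $\tilde\psi=\psi-y_d$ in place of $\psi$. The quadratic forms $E$ and $dE$ are bounded by $C\|u\|_{C^1}^2$. In the increment of $d^2E$, the coefficient of $\varepsilon^2$ is controlled by Lemma 4.3. If $(g,f)$ belong to $\zeta$ and $(\tilde g,\tilde f)$ to $\tilde\psi$, the coefficient of $\varepsilon$ is
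$$\int_\Gamma g\,\big[\beta\tilde g-w\Lambda(v\tilde g)-v\Lambda(w\tilde g)-vw\tilde f\,\big]-\int_\Gamma vw\,\tilde gf .$$
Since $\|\tilde g\|_{C^1(\Gamma)}\le C\|\tilde\psi\|_{C^3}$, this is bounded by $C\|\zeta\|_*\|\tilde\psi\|_{C^3}$. □

### 4.2 Construction of the Source

We carry out the construction for any $k\ge2$. Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(t)\to0$ as $t\downarrow0$.

Choose $z_j\in\mathscr D$ and $r_j\le\frac12$ with $r_j\to0$, such that every point of $\mathscr D$ lies in infinitely many balls $B(z_j,r_j/8)$. This is done by listing successively finer finite covers. Starting from $\psi_0=0$ and $\lambda_0=1$, define
$$\varepsilon_j=r_j^{\,j}\,\lambda_{j-1}^{-j}\,(1+\|\psi_{j-1}\|_{C^j})^{-1}, \tag{13}$$
and choose $\lambda_j\ge2\lambda_{j-1}$ so large that
$$\lambda_j^{-1/2}(1+\|\psi_{j-1}\|_{C^j})+\omega(1/\lambda_j)\le\varepsilon_jr_j^{\,j}. \tag{14}$$
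Put $\psi_j=\psi_{j-1}+\varepsilon_j\zeta_j$, where $\zeta_j$ is given by (9) with parameters $(z_j,r_j,\lambda_j)$.

We have $\|\zeta_j\|_{C^1}\le Cr_j^{-N}$, and $\sum_jr_j^{\,j-N}<\infty$ for every $N$. Hence $\psi_j$ converges to a function $u\in C_c^1(\mathbb R^d)$, with
$$\|u-\psi_j\|_{C^1}\le C\lambda_j^{-j}. \tag{15}$$
We take $f=-\Delta u$.

**Lemma 4.5** *For this source, every domain $\Omega$ and every $\mathbf V\in\mathscr T$, the following hold.*

*(1) If $\mathbf V\not\equiv0$ in $\Omega$, then $\displaystyle\limsup_{t\downarrow0}\frac{\|\delta_t^my\|_{H^1(\Omega)}}{t^s\,\omega(t)}=\infty$.*

*(2) If $s=0$ and $\mathbf V\cdot\mathbf n\not\equiv0$ on $\Gamma$, then the state has no shape derivative in $H^1$ in the direction $\mathbf V$.*

*Proof* In each part we fix a point $x_*$ and consider only large $j$ with $x_*\in B(z_j,r_j/8)$. We drop the index from $z,r,\lambda,\varepsilon,\zeta$. By (14), a quantity $\mathcal O(\lambda^{-1/2})$ is eventually smaller than any fixed power of $r$.

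(1) Choose $x_*\in\Omega$ with $\mathbf V(x_*)\ne0$, and let $t=1/\lambda$. We have $\lambda\Phi\circ T_{lt}=\lambda\Phi+l\,\mathbf V\cdot(x-z)+l^2|\mathbf V|^2/(2\lambda)$. Therefore, uniformly in $x$,
$$\lambda^s\nabla\sum_{l=0}^m(-1)^{m-l}\binom ml\zeta\circ T_{lt}=\operatorname{Re}\Big[iZ\big(e^{i\mathbf V\cdot(x-z)}-1\big)^m\Big](x-z)+\mathcal O(\lambda^{-1}).$$
We square this using $2(\operatorname{Re}X)^2=|X|^2+\operatorname{Re}X^2$. The oscillating part can be integrated by parts, because $|\nabla\Phi|\ge r/4$ on $\operatorname{supp}\chi\subset\Omega$. The squared $L^2(\Omega)$ norm is therefore
$$\frac12\int|\chi|^2|x-z|^2\big|e^{i\mathbf V\cdot(x-z)}-1\big|^{2m}+\mathcal O(\lambda^{-1})\ge c\,r^{d+2m+6}.$$

The harmonic extensions of $\zeta$ to the domains $\Omega_{lt}$ have $H^1$ norm $\mathcal O(\lambda^{-1/2-s})$. We apply Lemma 3.1 to $\psi_{j-1}$ with $\sigma=m$, and to $u-\psi_j$ with $\sigma=0$. Using $m-s\ge\frac12$, (14) and (15), we find
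$$\begin{aligned}\lambda^s\|\delta_t^my\|_{H^1}&\ge c\varepsilon r^N-Cr^{-N}\lambda^{-1/2}-C\lambda^{s-m}\|\psi_{j-1}\|_{C^{m+1}}-C\lambda^{s-j}\\&\ge\varepsilon\,(cr^N-Cr^{\,j-N}).\end{aligned}$$
Since $\omega(t)\le\varepsilon r^{\,j}$, the assertion follows.

(2) Choose $x_*\in\Gamma$ with $v(x_*)\ne0$, and suppose that the shape derivative exists. By Lemma 3.2, the function $g_u=\partial_{\mathbf n}u-\Lambda u$ is of class $H^{1/2}$ near $x_*$.

Since $\operatorname{dist}(z,\Gamma)<r/8$, property (10) gives $|\nabla_\Gamma\Phi|\ge cr$ on $\Gamma\cap\operatorname{supp}\chi$. Integration by parts on $\Gamma$ yields
$$\Big|\int_\Gamma\mu Z\Big|+\Big|\int_\Gamma\mu Z^2\Big|\lesssim\lambda^{-1}\|\mu\|_1. \tag{16}$$
By interpolation, $\|Z_1\|_{-1/2}\lesssim\lambda^{-1/2}$. Moreover,
$$\|Z_1\|_0^2=\frac12\int_\Gamma|\chi|^2+\mathcal O(\lambda^{-1})\ge cr^{d+3}.$$
From $\|Z_1\|_0^2\le C\|Z_1\|_{1/2}\|Z_1\|_{-1/2}$ we obtain $\|Z_1\|_{1/2}^2\ge cr^N\lambda$. The trace theorem gives $\|Z_1\|_{1/2}^2\le C\big(\int_\Gamma Z_1\Lambda Z_1+\|Z_1\|_0^2\big)$. Hence, by (12) and (16),
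$$-\int_\Gamma g_\zeta Z_1=\lambda^{-1}\int_\Gamma Z_1\Lambda Z_1+\mathcal O(\lambda^{-1})\ge cr^N .$$

On the other hand, $\varepsilon g_\zeta=g_u-g_{\psi_{j-1}}-g_{u-\psi_j}$. We estimate the first two terms in $H^{1/2}$ near $x_*$ and the last in $L^2(\Gamma)$. This gives
$$\varepsilon\Big|\int_\Gamma g_\zeta Z_1\Big|\le Cr^{-N}\big(\lambda^{-1/2}(1+\|\psi_{j-1}\|_{C^2})+\lambda^{-j}\big)\le C\varepsilon r^{\,j-N},$$
with $C$ independent of $j$. The two bounds are incompatible for large $j$. □

### 4.3 Shape Hessian

**Theorem 4.1** *Let $s=\frac12$ if $d=2$ and $s=0$ if $d\ge3$. For every positive function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$, there is $f\in H^{-1}(\mathscr D)$ with the following properties.*

*(1) For every smooth $y_d$, both $J$ and $K$ have a locally bounded shape Hessian. In particular, they are twice shape differentiable at every $C^{2,1}$ domain.*

*(2) At every domain $\Omega$, and for every $\mathbf V\in\mathscr T$ with $\mathbf V\not\equiv0$ in $\Omega$,*
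$$\limsup_{t\downarrow0}\frac{\|y^t-y\|_{H^1(\Omega)}}{t^s\,\omega(t)}=\infty .$$

*(3) If $d\ge3$, the state has no shape derivative in $H^1$ at any domain, in any direction with $\mathbf V\cdot\mathbf n\not\equiv0$.*

*Proof* Take the source of Sect. 4.2 with $k=2$. Assertions (2) and (3) are Lemma 4.5.

Fix $M$ and $F\in\{J,K\}$. For large $j$, Lemma 4.4 and (13) give
$$[F_{\psi_j}-F_{\psi_{j-1}}]_M\le Cr_j^{\,j-N}.$$
The finitely many other terms are finite, because their data are smooth. Hence $F_{\psi_j}$, $dF_{\psi_j}$ and $d^2F_{\psi_j}$ converge to bounded limits, uniformly on $\mathscr O_M$ and on bounded sets of fields. The first limit is $F_u$.

For small $|t|$, the domains $\Omega_t=\Omega_t(\mathbf W)$ lie in one class $\mathscr O_M$, and the fields $\mathbf W_t=\mathbf W\circ(\mathrm{id}+t\mathbf W)^{-1}$ are bounded in $\mathscr T$. Moreover,
$$\frac d{dt}F_{\psi_j}(\Omega_t)=dF_{\psi_j}(\Omega_t)\mathbf W_t,\qquad\frac d{dt}\,dF_{\psi_j}(\Omega_t)\mathbf V=d^2F_{\psi_j}(\Omega_t)(\mathbf V,\mathbf W_t).$$
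These derivatives converge uniformly in $t$. The other two limits are therefore $dF_u$ and $d^2F_u$, which proves (1). □

*Remark 4.1* Take $\omega(t)=1/\log(2/t)$. In every dimension, the state then has no material derivative in $H^1$, not even a weak one, unless $\mathbf V\equiv0$ in $\Omega$. The Hölder hypothesis of [11] fails at every domain. For $d\ge3$, the state is not Hölder continuous in $H^1$ with any exponent. The choice of norm matters: by Lemma 3.2, the distributional limit of $(y_t-y)/t$ still exists and belongs to $L^2(\Omega)$.

*Remark 4.2* It is asserted in [11, Remark 4.4] that, for $d=3$, the functional $K$ has a shape Hessian whenever $f\in W^{1,q}$ and $y_d\in W^{3,q}$ with $1<q<\frac65$. The following example shows that this is not so.

Let $\Omega=B(0,1)$, $\mathscr D=B(0,3)$, $y_d=0$ and $0\ne\varphi\in C_c^\infty(B(0,1))$. Put
$$u=\sum_{j\ge1}j\,\rho_j^{1/2}\,\varphi\Big(\frac{x-(1+2\rho_j)e_1}{\rho_j}\Big),\qquad\rho_j=4^{-j}.$$
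The $j$-th term has $W^{3,q}$ norm at most $Cj\rho_j^{3/q-5/2}$. Thus $f=-\Delta u\in W^{1,q}$ for all $q<\frac65$.

The function $Q(t)=K(B(0,1+t))$ is smooth for small $t>0$, and $0\le Q(t)\le Ct^2\log^2t$. Take $\mathbf V(x)=x$ near $\bar\Omega$. Then $dK(\Omega)\mathbf V=0$ and $dK(\Omega_t)\mathbf V=(1+t)Q'(t)$. If $d^2K(\Omega)(\mathbf V,\mathbf V)$ existed, it would follow that $Q(t)\le Ct^2$. However, $u$ vanishes on the sphere of radius $1+3\rho_j$, so that $y=u$ in that ball and $Q(3\rho_j)\ge cj^2\rho_j^2$.

## 5 Shape Derivatives of Higher Order

In this section, we show that Theorem 3.1 is sharp for every $k$. Fix a smooth family $\Omega_\tau$, $\tau\in\mathscr B$, and put $\nu=(d-1)/2$. By (2),
$$k-s\le\nu+1. \tag{17}$$
We take $r$ so small that (10) holds for the whole family.

### 5.1 Preliminary Results

We use two standard facts. First, pulled back to a fixed boundary, $\Lambda$ and $\mathscr H^*\mathscr H$ are pseudodifferential operators of orders $1$ and $-1$ [16]. Here $\mathscr H^*$ is the $L^2$ adjoint. They depend smoothly on $\tau$ in these classes, since the transported Dirichlet problem is invertible and its coefficients and parametrix are smooth in $\tau$.

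Second, let $\varphi$ be a smooth real phase with bounded derivatives, and let $D^2\varphi\ge\frac12I$ on a ball of $\mathbb R^{d-1}$ containing $\operatorname{supp}\mu$. Then
$$\Big|\int\mu e^{i\lambda\varphi}\Big|\le C\lambda^{-\nu}\|\mu\|_{C^d}. \tag{18}$$
This follows from $d$ integrations by parts with the operator $(1+\lambda|\nabla\varphi|^2)^{-1}(1-i\nabla\varphi\cdot\nabla)$.

**Lemma 5.1** *On $\Gamma=\partial\Omega_\tau$, let $A=\mu_1e^{i\lambda\Phi}$ and $B=\mu_2e^{i\lambda\Phi}$. Assume that the amplitudes are supported in $B(z,r)$ and that their derivatives up to a sufficiently high order, depending on $d$ and $k$, are $\mathcal O(1)$. Let $P$ range over a bounded set of pseudodifferential operators of order $1-l$, where $l\in\{0,\dots,k\}$. Then*
$$\int_\Gamma A=\mathcal O(\lambda^{-\nu}),\qquad\int_\Gamma A\,PB=\mathcal O(\lambda^{1-\nu}),\qquad\int_\Gamma\bar A\,PB=\mathcal O\big((\lambda^{1-l}+\lambda^{1-d})\log\lambda\big).$$

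*Proof* The first estimate is (18). We work in the chart of (10) and fix $C_0\ge1+2\sup|\nabla\phi|$. By (18), $|\hat B(\eta)|\lesssim\lambda^{-\nu}$ for $|\eta|\le C_0\lambda$. For larger $\eta$ the phase is non-stationary, and $|\hat B(\eta)|\lesssim|\eta|^{-2d}$. Hence
$$\|B\|_{(1-l)/2}^2\lesssim\lambda^{1-d}\int_{|\eta|\le C_0\lambda}(1+|\eta|)^{1-l}d\eta\lesssim(\lambda^{1-l}+\lambda^{1-d})\log\lambda .$$
The same holds for $A$, and the third estimate follows.

For the second estimate, split the symbol of $P$ into dyadic pieces with $1+|\eta|\simeq2^n\le C\lambda$ and a remainder supported in $|\eta|\ge C_0\lambda$. The remainder contributes $\mathcal O(\lambda^{-d})$. The $n$-th piece acts as
$$B\mapsto\int G_n(\xi,\xi')B(\xi-\xi')\,d\xi',\qquad\int\|G_n(\cdot,\xi')\|_{C^d}\,d\xi'\le C2^n .$$
Only $|\xi'|\le2r$ contributes to the pairing with $A$. For fixed $\xi'$, the integral in $\xi$ has the uniformly convex phase $\phi(\xi)+\phi(\xi-\xi')$. By (18), the $n$-th piece contributes $\mathcal O(2^n\lambda^{-\nu})$. Summation over $n$ completes the proof. □

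**Lemma 5.2** *For $F\in\{J,K\}$, uniformly in $0<\varepsilon\le1$ and in smooth $\psi$ supported in a fixed ball,*
$$\|F_{\psi+\varepsilon\zeta}(\Omega_\tau)-F_\psi(\Omega_\tau)\|_{C^k(\mathscr B)}\lesssim\varepsilon\,(1+\|\psi\|_{C^N}).$$

*Proof* If $\Delta\Psi=u-y_d$, Green's formula gives
$$E_u=\frac12\int_\Omega|\nabla u|^2-\frac12\int_\Gamma u\Lambda u,$$
$$J_u=\frac12\int_\Omega(u-y_d)^2-\int_\Gamma(u\,\partial_{\mathbf n}\Psi-\Psi\Lambda u)+\frac12\int_\Gamma u\,\mathscr H^*\mathscr Hu .$$
For $u=\psi+\varepsilon\zeta$, take $\Psi=\Psi_0+\varepsilon U$, where $\Psi_0$ is a Newtonian potential with $\Delta\Psi_0=\psi-y_d$. In the terms linear in $\varepsilon$, move the boundary operators onto the non-oscillating factor.

Recall (1), and divide the increment by $\varepsilon(1+\|\psi\|_{C^N})$. The result is the real part of a finite sum of terms
$$\lambda^{-s}\int_{\Omega_\tau}\mu e^{in\lambda\Phi},\qquad\lambda^{-1-s}\int_{\Gamma_\tau}A,\qquad\lambda^{-2-2s}\int_{\Gamma_\tau}A\,PB,\qquad\lambda^{-2-2s}\int_{\Gamma_\tau}\bar A\,PB .$$
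Here $n\in\{0,1,2\}$ and $P\in\{\Lambda,I,\mathscr H^*\mathscr H\}$. All amplitudes and their $\tau$-derivatives are as in Lemma 5.1, and $\mu$ is independent of $\tau$.

The first term is $\mathcal O(1)$, and so are its derivatives if $n=0$. If $n\ne0$, one derivative turns it into a boundary integral, and each further derivative costs at most a factor $\lambda$. By Lemma 5.1, its derivatives of orders $1$ to $k$ are $\mathcal O(\lambda^{k-1-s-\nu})$.

In the second and third terms, each derivative costs at most a factor $\lambda$. Their $C^k$ norms are thus $\mathcal O(\lambda^{k-1-s-\nu})$ and $\mathcal O(\lambda^{k-1-2s-\nu})$. All these exponents are nonpositive by (17).

For the fourth term, pull back to a fixed boundary and put $\Phi_\tau=\Phi\circ S_\tau$. Then
$$\partial_\tau\big(e^{-i\lambda\Phi_\tau}Pe^{i\lambda\Phi_\tau}\big)=e^{-i\lambda\Phi_\tau}\big(\partial_\tau P+i\lambda[P,\partial_\tau\Phi_\tau]\big)e^{i\lambda\Phi_\tau}.$$
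Each factor $\lambda$ comes with a commutator, which lowers the order by one. The derivatives up to order $k$ are therefore sums of terms $\lambda^{l-2-2s}\int\bar A\,P_lB$ with new amplitudes, where $l\le k$ and $P_l$ has order $1-l$. By Lemma 5.1 and (17), they are
$$\mathcal O\big((\lambda^{-1-2s}+\lambda^{k-1-d-2s})\log\lambda\big)=\mathcal O(1).\qquad\square$$

### 5.2 Sharpness for Every Order

**Theorem 5.1** *Let $d,k\ge2$, and let $s,m$ be given by (2). For every positive function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$, there is $f\in H^{-1}(\mathscr D)$ such that $J$ and $K$ are of class $C^k$ for every smooth $y_d$, whereas*
$$\limsup_{t\downarrow0}\frac{\|\delta_t^my\|_{H^1(\Omega)}}{t^s\,\omega(t)}=\infty$$
*for every domain $\Omega$ and every $\mathbf V\in\mathscr T$ with $\mathbf V\not\equiv0$ in $\Omega$. If $d\ge2k-1$, the state has no shape derivative in $H^1$ at any domain, in any direction with $\mathbf V\cdot\mathbf n\not\equiv0$.*

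*Proof* Take the source of Sect. 4.2. On each smooth family, Lemma 5.2 and (13) give
$$\|F_{\psi_j}(\Omega_\tau)-F_{\psi_{j-1}}(\Omega_\tau)\|_{C^k(\mathscr B)}\le Cr_j^{\,j-N}$$
for large $j$. Hence the smooth functions $F_{\psi_j}(\Omega_\tau)$ converge to $F_u(\Omega_\tau)$ in $C^k(\mathscr B)$. The other assertions follow from Lemma 4.5, since $s=0$ exactly when $d\ge2k-1$. □

## 6 Conclusions

For the two tracking functionals, a locally bounded shape Hessian on all $C^{2,1}$ domains and for all smooth desired states forces exactly the rate $o(t^{1/2})$ on the state in $H^1$ in the plane. It forces no rate in higher dimensions. For $k$ derivatives along smooth families, the sharp order is $\max\{0,k-(d+1)/2\}$.

These conditions are necessary, and we do not claim that they are sufficient. Their proof compares two desired states. Whether a single desired state suffices remains open.
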